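# When is there a Multi-Task Representer Theorem? Coupling the Tasks Requires a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regularised interpolation for $n$ learning tasks at once. On a Hilbert space, matrix non-decreasing functions of the Gram matrix of the tasks admit a representer theorem, which allows kernel methods to share information between tasks. For one task, the classification of admissible regularisers is known to extend to uniformly convex and uniformly smooth Banach spaces. We show that for two or more tasks this extension fails in every such space of dimension at least $2n$ which is not a Hilbert space. A continuous regulariser is then admissible only if it is a non-decreasing function of the $n$ individual norms. We also classify the lower semicontinuous admissible regularisers, which can in addition detect exact proportionality of tasks and nothing else. As a consequence, the space alone determines the solution for continuous admissible regularisers precisely when it is not a Hilbert space.

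## 1 Introduction

A regulariser selects one of the many functions which explain a set of data. When several related functions are learned together it has the further purpose of letting the data of one task inform the others. Such problems become tractable through a *representer theorem*, which expresses a solution in terms of the finitely many inputs.

Argyriou, Micchelli and Pontil [2] proved two characterisations of the differentiable regularisers with this property. For one task in a Hilbert space they are the non-decreasing functions of the norm. For $n$ tasks in $\mathbb R^d$, $d\ge 2n$, where each task may be represented using the inputs of all tasks, they are the matrix non-decreasing functions of the Gram matrix. The second class contains penalties which couple the tasks, such as

$$\sum_{t=1}^n\|f_t\|^2+\|f_1-f_2\|^2. \tag{1}$$

The Hilbert space theory was developed further by Dinuzzo and Schölkopf [4], Yu, Cheng, Schuurmans and Szepesvári [14], and Argyriou and Dinuzzo [1].

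Schlegel [11] carried the first characterisation over to uniformly convex, uniformly smooth Banach spaces by replacing the inner product with a semi-inner product, and later treated more general spaces [12, 13]. He also observed that the solution then depends on the space and not on the regulariser. One might expect the second characterisation to carry over too, with the matrix of semi-inner products as the Gram matrix.

We show that this is impossible. *Outside Hilbert spaces there is no substitute for the off-diagonal entries of the Gram matrix.* This holds for every such space of dimension at least $2n$, however close its norm is to a Hilbert norm, and we assume no smoothness beyond that in [11].

The reason is geometric. Suppose that we repeatedly replace $n$ vectors by their minimal norm interpolants at common inputs. In a Hilbert space this applies a linear contraction to them. In any other space of our class it can take *any pairwise non-proportional vectors exactly to any prescribed vectors of smaller norms*.

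Some individual couplings are ruled out by classical results. In dimension at least three, Hilbert spaces are characterised by symmetry of orthogonality (James [7]), by nonexpansiveness of nearest point maps (Phelps [8]) and by linearity of best approximation (Rudin and Smith [10]). Our result excludes all continuous couplings beyond the norms at once. It does not conflict with the vector-valued representer theorem of Zhang and Zhang [15], which refers to the duality map of a norm chosen on the space of vector-valued functions. There the coupling is built into the space.

Section 2 collects the background and introduces a way of sliding several vectors along the unit sphere simultaneously. In Section 3 we state the classification, prove three lemmas and deduce it from them. Section 4 gives the consequence for solutions, together with examples concerning the hypotheses. Two technical proofs are in the appendix.

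### 1.1 Notation

We write $\mathbb N_n=\{1,\dots,n\}$. Throughout, $\mathcal B$ is a real Banach space which is *uniform*, that is, uniformly convex and uniformly smooth. A space is called Hilbert, or Euclidean, if its given norm comes from an inner product. A *plane* is a two-dimensional linear subspace.

Tuples are written $F=(f_1,\dots,f_n)$, $G=(g_1,\dots,g_n)$ and so on, and maps act on them entry by entry. A tuple is *untied* if its entries are nonzero and no two are proportional.

## 2 Semi-inner products and shadow boundaries

For $x\in\mathcal B$ let $x^*$ be the unique functional with $x^*(x)=\|x\|^2$ and $\|x^*\|=\|x\|$. The semi-inner product is $[f,x]=x^*(f)$. The following facts are standard; see [5, 11] for background. The map $x\mapsto x^*$ is a homogeneous homeomorphism onto $\mathcal B^*$. It is the derivative of the strictly convex function $\frac12\|\cdot\|^2$, so

$$(x^*-y^*)(x-y)>0\qquad\text{for }x\ne y. \tag{2}$$

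For a closed subspace $Z$ let $M_Zf$ be the element of least norm in $f+Z$. It is the only $g\in f+Z$ with $g^*|_Z=0$. The map $M_Z$ is continuous, and $M_Z(\lambda f)=\lambda M_Zf$ for $\lambda\in\mathbb R$.

For the rest of this section $X$ is a finite-dimensional uniform space with unit sphere $S$. For $p\in S$, a subspace $Y\subset X$ and $z\neq0$ put

$$K(p,Y)=\{x\in p+Y:\|x\|\le1\},\qquad \Sigma_z=\{x\in S:x^*(z)=0\}.$$

If $p^*|_Y=0$, then $K(p,Y)=\{p\}$. Otherwise $K(p,Y)$ is a smooth, strictly convex body in $p+Y$, with boundary $\partial K(p,Y)=(p+Y)\cap S$ and outer normal $x^*|_Y$ at $x$. Taking normal directions is a homeomorphism from this boundary onto a sphere. Hence for $0\ne z\in Y$ the *shadow boundary* $\partial K(p,Y)\cap\Sigma_z$ is homeomorphic to a sphere of dimension $\dim Y-2$.

**Theorem 2.1** (Blaschke; see [6, Section 12.3]). *A smooth, strictly convex body of dimension at least three is an ellipsoid if its shadow boundary in every direction lies in a hyperplane.*

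No central symmetry is assumed here. We also use Auerbach's lemma, the theorems of Brouwer and Borsuk–Ulam, the parallelogram characterisation of Hilbert norms, and two elementary observations.

**(E1)** If a function on the union of three affine hyperplanes with independent normals is a polynomial of degree at most two on each, then it is the restriction of one such polynomial. Indeed, take coordinates in which the hyperplanes are $u_i=0$, let $R_i$ be the substitution $u_i=0$, and apply $1-(1-R_1)(1-R_2)(1-R_3)$. For quadratic forms on linear hyperplanes this gives a quadratic form. Moreover, a polynomial of degree at most two which vanishes on three distinct hyperplanes is zero.

**(E2)** Let $K$ be a strictly convex body in a translate of $Y$, $\dim Y\geq 3$. Suppose that $\psi:\partial K\to X$ satisfies $\psi(x)-\psi(x')\in E$ for every plane $E\subset Y$ containing $x-x'$. Then $\psi(x)=\lambda x+v$ for fixed $\lambda$ and $v$. Indeed, $\psi(x)-\psi(x')$ is a multiple of $x-x'$. No three points of $\partial K$ are collinear, so the factors on the sides of any triangle agree.

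We now define the motions used in the proofs.

**Definition 2.2** (Slides and transports). Let $z,z'$ span a plane $E$. The *slide* $T_{z,z'}:\Sigma_z\to\Sigma_{z'}$ sends $f$ to the unique point

$$f'\in(f+E)\cap\Sigma_{z'}\qquad\text{with}\qquad f^*(z')\,f'^*(z)\le0. \tag{3}$$

A *transport in $Y$* is a finite composition of slides whose directions lie in $Y$. Two tuples are *$Y$-equivalent* if a transport in $Y$ maps one to the other. For $Y=X$ we omit the reference to $Y$.

The slide is well defined. If $f^*(z')=0$, then $(f+E)\cap S=\{f\}$. Otherwise the curve $\partial K(f,E)$ has exactly two points with tangent direction $z'$, and their dual elements take values of opposite signs at $z$.

**Proposition 2.3.** *Let $\dim Y\ge2$.*

1. *A transport $\gamma$ in $Y$ is an odd homeomorphism whose inverse is a transport in $Y$. It satisfies $\gamma f-f\in Y$, and it fixes every $f\in S$ with $f^*|_Y=0$.*
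2. *If $0\ne z\in Y$, $f\in\Sigma_z$ and $f'\in(f+Y)\cap S$, then some transport in $Y$ defined on $\Sigma_z$ maps $f$ to $f'$.*
3. *If $F\subset\Sigma_z$ and $G\subset\Sigma_{z'}$ are $Y$-equivalent and $z,z'\in Y$, the transport can be chosen from $\Sigma_z$ to $\Sigma_{z'}$. In particular $Y$-equivalence is an equivalence relation on tuples of a given length less than $\dim Y$.*

*Proof.* Condition (3) is closed, symmetric, and invariant under $(f,f')\mapsto(-f,-f')$. With compactness this gives 1.

For 2 let $f'\neq f$. Then $f^*(f'-f)<0$, so $E=\operatorname{span}\{z,f'-f\}$ is a plane. If the tangent to $\partial K(f,E)$ at $f'$ is not parallel to $z$, take $z'$ along it with the sign required by (3). Otherwise pass through a third point of the curve.

For 3 note that $T_{z,z''}$ fixes $\Sigma_z\cap\Sigma_{z''}$ pointwise, so such slides can be added at either end. ∎

Slides can be approximated by minimal norm interpolation. This is a version of the small tangential steps used in [4, 11].

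**Proposition 2.4.** *Let $z,z'$ be independent and $z_j=z+\frac jk(z'-z)$. Then $M_{\mathbb Rz_k}\cdots M_{\mathbb Rz_1}f\to T_{z,z'}f$ as $k\to\infty$, for every $f\in\Sigma_z$.*

Finally we need a second way of recognising Euclidean spaces. For $a\in S$ and $z\in\ker a^*$ write $\rho_a(z)=\|a+z\|-1$.

**Proposition 2.5.** *Let $\dim X\ge6$. Suppose that for all $a,b\in S$ with $b\ne\pm a$, and every plane $P\subset\ker a^*\cap\ker b^*$, there are $\lambda\ne0$ and $\kappa>0$ such that $\rho_b(\lambda z)/\rho_a(z)\to\kappa$ as $z\to0$ in $P$. Then $X$ is Euclidean.*

Both propositions are proved in the appendix.

## 3 Existence of Multi-Task Representer Theorems

Given data $(x_{ti},y_{ti})\in\mathcal B\times\mathbb R$, we consider the problem

$$\min\{\Omega(F):F\in\mathcal B^n,\ [f_t,x_{ti}]=y_{ti}\ \ \forall i\in\mathbb N_{m_t},\ t\in\mathbb N_n\}. \tag{4}$$

As in [2] every task may use the inputs of all tasks, and as in [11] the representation concerns dual elements.

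**Definition 3.1** (Admissible regulariser). A function $\Omega:\mathcal B^n\to\mathbb R$ is *admissible* if, for all data and every $G$ satisfying the constraints in (4), there is an $F$ satisfying them with $\Omega(F)\le\Omega(G)$ and

$$f_t^*\in\operatorname{span}\{x_{si}^*:s\in\mathbb N_n,\ i\in\mathbb N_{m_s}\}\qquad\text{for all }t. \tag{5}$$

This holds if every feasible problem (4) has a minimiser of the form (5), and the two conditions agree when minima are attained. Our necessary conditions therefore apply under either convention.

Write $F\preceq G$ if $\|f_t\|\le\|g_t\|$ for all $t$, and $g_s=\lambda g_t$ implies $f_s=\lambda f_t$ for all $s,t$ and $\lambda\in\mathbb R$.

**Theorem 3.2.** *Suppose that $\mathcal B$ is not a Hilbert space and $2n\le\dim\mathcal B\le\infty$.*

1. *Every admissible $\Omega$ satisfies $\Omega(F)\le\Omega(G)$ whenever $F\preceq G$ and $\|f_t\|<\|g_t\|$ for all $t$ with $g_t\ne0$.*
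2. *A lower semicontinuous $\Omega$ is admissible if and only if it is non-decreasing with respect to $\preceq$.*
3. *A continuous $\Omega$ is admissible if and only if*
$$\Omega(F)=h(\|f_1\|,\dots,\|f_n\|)$$
*for some $h$ which is non-decreasing in each variable.*

This will follow from the geometric statement announced in the introduction.

**Theorem 3.3.** *Under the same assumptions let $G\in\mathcal B^n$ be untied and let $F\in\mathcal B^n$ satisfy $\|f_t\|<\|g_t\|$ for all $t$. Then $F=M_{Z_k}\cdots M_{Z_1}G$ for some closed subspaces $Z_1,\dots,Z_k$.*

The link between the two is the analogue of the orthogonal and tangential monotonicity conditions of [2, 11].

**Lemma 3.4.** *A function $\Omega$ is admissible if and only if $\Omega(M_ZG)\le\Omega(G)$ for all $G$ and all closed subspaces $Z$.*

*Proof.* Let $\Omega$ be admissible and $F=M_ZG$. Give task $t$ the inputs $f_1,\dots,f_n$ and the outputs $[f_t,f_i]$. Every $f_i^*$ vanishes on $Z$, so $G$ satisfies the constraints. If a tuple $U$ satisfies the constraints and (5), then $(u_t^*-f_t^*)(u_t-f_t)=0$, so $U=F$ by (2). Hence $\Omega(F)\le\Omega(G)$.

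Conversely, given data let $Z=\bigcap_{s,i}\ker x_{si}^*$. If $G$ satisfies the constraints, then $M_ZG$ satisfies both the constraints and (5). ∎

In the next two lemmas $X$ is a finite-dimensional uniform space. In a Euclidean space transports preserve angles. We first show that otherwise nothing takes the place of the angle. Since further tasks will later be held fixed, we need this for sections of the ball.

**Lemma 3.5.** *Let $Y\subset X$ be a non-Euclidean subspace of dimension $m\ge4$, with unit sphere $S_Y$. Let $K=K(p_0,Y)$ have more than one point. Call $(p,q)\in\partial K\times S_Y$ transversal if $p^*|_Y$ and $q^*|_Y$ are independent. Then any two transversal pairs $(p,q)$ and $(p',q)$ are $Y$-equivalent.*

*Proof.* For fixed $q$, only the two points of $\partial K$ where $q^*$ is extremal fail to be transversal to $q$. Apply Proposition 2.3 in $Y\cap\ker q^*$ and in $Y\cap\ker p^*$. It shows that the following two moves take a transversal pair to a $Y$-equivalent transversal pair:

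- replace $p$ by any $p'\in\partial K$ with $q^*(p')=q^*(p)$;
- replace $q$ by any $q'\in S_Y$ with $p^*(q')=p^*(q)$.

Let $\mathcal O$ be the $Y$-equivalence class of a transversal pair, and put

$$A(q)=\{q^*(p):(p,q)\in\mathcal O\}.$$

By the first move, $(p,q)\in\mathcal O$ if and only if $q^*(p)\in A(q)$.

***Part 1:*** *(It suffices that some $A(q)$ contains an interval)*

Suppose that $A(q)$ contains an open interval, and choose $p\in\partial K$ with $q^*(p)$ in it. Then $(x,q)\in\mathcal O$ for all $x\in\partial K$ near $p$.

Let $(p_1,q_1)\in\mathcal O$ be transversal, and let $\gamma:\Sigma_z\to\Sigma_{z_1}$ be a transport in $Y$ taking $(p,q)$ to it. Since $\gamma$ is a homeomorphism from $\partial K\cap\Sigma_z$ onto $\partial K\cap\Sigma_{z_1}$, we have $(x,q_1)\in\mathcal O$ for all $x\in\partial K\cap\Sigma_{z_1}$ near $p_1$.

The point $p(\tau)\in\partial K$ with outer normal $\nu_\tau=(p_1^*+\tau q_1^*)|_Y$ lies in $\Sigma_{z_1}$ and depends continuously on $\tau$. For $\tau\ne\sigma$ we have $(\nu_\tau-\nu_\sigma)(p(\tau)-p(\sigma))>0$, so $q_1^*(p(\tau))$ is strictly increasing. Hence $q_1^*(p_1)$ is an interior point of $A(q_1)$.

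If this applies to every class $\mathcal O$, then for fixed $q$ the classes partition the interior of the interval $q^*(K)$ into open sets, and the lemma follows. So assume that for some $\mathcal O$ no $A(q)$ contains an open interval. We show that $Y$ is then Euclidean.

***Part 2:*** *(Rectangles close up)*

Let $(p,q)\in\mathcal O$ be transversal, $p'\in\partial K$ and $q'\in S_Y$. We claim that

$$q^*(p'-p)=p^*(q'-q)=p'^*(q'-q)=0\quad\Longrightarrow\quad q'^*(p'-p)=0. \tag{6}$$

As $m\geq4$, there is a plane $E\subset Y\cap\ker p^*\cap\ker p'^*$ containing $q'-q$. Choose $0\ne z\in E\cap\ker q^*$ and a transport $\gamma$ in $E$, defined on $\Sigma_z$, with $\gamma q=q'$. It fixes $p$ and $p'$. The set

$$C=\partial K(p,Y\cap\ker q^*)\cap\Sigma_z \tag{7}$$

is a sphere of dimension $m-3\ge1$ which contains $p$ and $p'$. For $x\in C$ we have $(x,q)\in\mathcal O$, and so $(\gamma x,q')\in\mathcal O$. Thus the continuous function $q'^*(\gamma x)$ maps the connected set $C$ into $A(q')$. It is therefore constant, which proves (6).

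***Part 3:*** *(Hyperplane sections are ellipsoids)*

Let $(p,q)\in\mathcal O$ be transversal, $Y_0=Y\cap\ker p^*$ and $L=K(q,Y_0)$. We show that $L$ is an ellipsoid.

Fix a unit vector $z\in Y_0$. Choose $p_j\in\partial K\setminus\{p\}$ with $p_j\to p$ and $u_j=(p_j-p)/\|p_j-p\|\to z$. For large $j$ the functional $p_j^*|_{Y_0}$ is nonzero. Let $\ell_j$ be its normalisation, and pass to a subsequence with $\ell_j\to\ell$. We regard $\ell_j$ and $\ell$ as affine functions on $q+Y_0$ vanishing at $q$.

For $x\in\partial L$ the pair $(p,x)$ is transversal and lies in $\mathcal O$. By (6) with $p'=p_j$, the zero set of $x\mapsto x^*(u_j)$ on $\partial L$ is a union of level sets of $\ell_j$. These level sets are connected because $\dim L\ge3$. Hence $x^*(u_j)$ takes both signs on none of them.

Let $U_\pm=\{x\in\partial L:\pm x^*(z)>0\}$, and suppose that $\ell(x_+)=\ell(x_-)$ with $x_\pm\in U_\pm$. By strict convexity this is not an extreme value of $\ell$ on $L$. So $\ell-\ell(x_+)$ takes both signs on a compact connected neighbourhood $N\subset U_-$ of $x_-$. For large $j$ there is then an $x\in N$ with

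$$\ell_j(x)=\ell_j(x_+),\qquad x^*(u_j)<0<x_+^*(u_j),$$

a contradiction.

The sets $U_\pm$ are connected, since their normals form open hemispheres. Thus $\ell(U_+)$ and $\ell(U_-)$ are disjoint intervals. The shadow boundary $\partial L\cap\Sigma_z$ lies in the closure of both $U_+$ and $U_-$, so $\ell$ is constant on it. By Theorem 2.1, $L$ is an ellipsoid.

***Part 4:*** *($Y$ is Euclidean)*

Every point of $S_Y$ is the second entry of a transversal pair in $\mathcal O$. To see this, start from one transversal pair $(p,q)\in\mathcal O$ and take $0\neq z\in Y\cap\ker p^*\cap\ker q^*$. Move $q$ to the given point by a transport $\gamma$ in $Y$ defined on $\Sigma_z$. With $C$ as in (7), the infinitely many pairs $(\gamma x,\gamma q)$, $x\in C$, lie in $\mathcal O$, and at most two of them are not transversal.

Now fix a transversal $(p,q)\in\mathcal O$. We show that $S_Y$ is a quadric near $q$. The argument is related to the characterisations by ellipsoidal sections in [3].

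Put $Y_1=Y\cap\ker q^*$ and $D=\partial K(p,Y_1)$. The set $S_Y\setminus\{q\}$ is parametrised by

$$y=q+\frac{u-q}{\varphi(u)},\qquad u\in Y_1,$$

for a unique positive continuous function $\varphi$. For $x\in D$ the section $K(q,Y\cap\ker x^*)$ corresponds to the affine hyperplane

$$H_x=\{u\in Y_1:x^*(u)=x^*(q)\}.$$

By Part 3 the boundary of this section has an equation $q^*(y-q)+Q_x(y-q)=0$ with a quadratic form $Q_x$. Hence $\varphi(u)=Q_x(u-q)$ on $H_x$.

The normals $x^*|_{Y_1}$, $x\in D$, take all directions, and $\dim Y_1\ge3$. Choose three points of $D$ with independent normals. By (E1) there is a polynomial $\Phi$ of degree at most two which equals $\varphi$ on their three hyperplanes. For a dense set of $x\in D$ these meet $H_x$ in three distinct hyperplanes of $H_x$, so $\varphi=\Phi$ on $H_x$. By continuity this holds for all $x\in D$.

By compactness there is a $\delta>0$ such that, for each $u\in Y_1$, the function $x\mapsto x^*(u)$ on $D$ has maximum at least $\delta\|u\|$ and minimum at most $-\delta\|u\|$. Since $D$ is connected and $|x^*(q)|\le1$, every $u$ with $\|u\|>1/\delta$ lies in some $H_x$. So $\varphi(u)=\Phi(u)$ for large $u$, and these parameters cover a punctured neighbourhood of $q$ in $S_Y$.

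Write $\Phi(u)=Q(u-q)$ with a quadratic form $Q$ on $Y$. The polynomial $q^*(y-q)+Q(y-q)$ vanishes on $S_Y$ near $q$ and has nonzero derivative at $q$. Its zero set therefore coincides with $S_Y$ near $q$.

As $q$ was arbitrary, $S_Y$ is a connected real analytic hypersurface, so this polynomial vanishes on all of $S_Y$. Since $S_Y=-S_Y$, its linear part in $y$ is zero. Thus a nonzero quadratic form is constant on $S_Y$, and $Y$ is Euclidean. This contradiction proves the lemma. ∎

We now pass from two tasks to any number.

**Lemma 3.6.** *If $X$ is not Euclidean and $\dim X\ge2n$, then any two untied tuples in $S^n$ are equivalent.*

*Proof.* We use induction on $n$. The case $n=1$ is Proposition 2.3, so let $n\geq2$. Transports are odd and injective, so they keep tuples untied. Call a tuple *dually independent* if its dual elements are linearly independent. Such a tuple is untied.

***Part 1:*** *(Moving $n-1$ entries while keeping independence)*

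Let $(F_0,g)\in S^n$ be untied with $g^*\notin\operatorname{span}F_0^*$, and let $F\in S^{n-1}$ be dually independent. We claim that $(F_0,g)$ is equivalent to a dually independent tuple $(F,g')$.

Let $Y$ be the common kernel of $F_0^*$, so $\dim Y\ge n+1$. Take $0\ne z\in Y\cap\ker g^*$. By induction there is a transport $\gamma$ on $\Sigma_z$ with $\gamma F_0=F$. For every $x$ in $\partial K(g,Y)\cap\Sigma_z$, the tuple $(F_0,g)$ is equivalent to $(F_0,x)$ and hence to $(F,\gamma x)$.

These $x$ form a sphere of dimension at least $n-1$. By the Borsuk–Ulam theorem, the continuous injection $x\mapsto(\gamma x)^*$ cannot map it into the $(n-1)$-dimensional space $\operatorname{span}F^*$. This proves the claim.

***Part 2:*** *(All dually independent tuples are equivalent)*

Choose a non-Euclidean plane $E_0\subset X$. Lifting $n-1$ vectors of an Auerbach basis of $X/E_0$ gives $F=(e_1,\dots,e_{n-1})\in S^{n-1}$ with

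$$e_r^*(e_s)=\delta_{rs},\qquad e_r^*|_{E_0}=0.$$

The space $Y_s=\bigcap_{r\ne s}\ker e_r^*$ contains $e_s$ and $E_0$, and has dimension at least $n+2\ge4$.

The map $\Pi g=(e_r^*(g))_r$ sends the unit ball onto a convex body in $\mathbb R^{n-1}$. For $g\in S$, the point $\Pi g$ is on its boundary exactly when a nonzero combination of the $e_r^*$ peaks at $g$. So $(F,g)$ is dually independent exactly when $\Pi g$ is an interior point. Every interior point arises in this way, since $\ker\Pi\neq\{0\}$.

If $\Pi g$ and $\Pi g'$ are interior and differ at most in coordinate $s$, then $(g,e_s)$ and $(g',e_s)$ are $Y_s$-equivalent by Lemma 3.5. The transport fixes the other $e_r$, so $(F,g)$ and $(F,g')$ are equivalent. Any two points of an open convex set are joined within it by finitely many segments parallel to the axes. Hence all dually independent tuples $(F,g)$ are equivalent, and Part 1 gives the assertion.

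***Part 3:*** *(Linear relations between dual elements can be broken)*

Suppose that the class $\mathcal O$ of some untied tuple contains no dually independent tuple. Then $n\ge3$, so $\dim X\ge6$. By Part 1, applied after permuting entries,

$$\text{in every tuple of }\mathcal O\text{, each dual element lies in the span of the others.} \tag{8}$$

We verify the hypothesis of Proposition 2.5, which gives a contradiction.

Let $a,b,P$ be as in that proposition. Since $n-1\le\dim X-2$, we can extend $(a,b)$ to a dually independent tuple $(a,b,f_3,\dots,f_{n-1})$ whose dual elements vanish on $P$. By induction and Proposition 2.3, $\mathcal O$ contains a tuple $(a,b,f_3,\dots,f_n)$.

Put $Y=\bigcap_{t\ge3}\ker f_t^*$. By (8) we have $P\subset Y$, and each of $a^*|_Y$, $b^*|_Y$ is a multiple of the other. They do not both vanish, because $f_3^*,\dots,f_n^*$ cannot span $n-1$ dimensions. So $b^*|_Y=c\,a^*|_Y$ with $c\ne0$. We may assume $c>0$ by negating the second entry throughout $\mathcal O$, since transports are odd and $\rho_{-b}(z)=\rho_b(-z)$.

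Let $\pi:\partial K(a,Y)\to\partial K(b,Y)$ match points with the same outer normal direction. Slides in $Y$ fix $f_3,\dots,f_n$, so by (8) they keep the normals of the first two entries parallel on $Y$. By the sign condition in (3), the factor between these normals stays positive. Thus $\gamma b=\pi(\gamma a)$ for every transport $\gamma$ in $Y$ defined at $a$.

Given $x,x'\in\partial K(a,Y)$ and a plane $E\subset Y$ containing $x-x'$, move $a$ to $x$ by a transport in $Y$, and then to $x'$ by a transport in $E$. This shows that $\pi(x)-\pi(x')\in E$. By (E2),

$$\pi(x)=b+\lambda(x-a)\qquad\text{for some }\lambda\neq0.$$

Choose $w\in Y$ with $a^*(w)=1$. For small $0\neq z\in P$ there is an $\eta=\eta(z)>0$, tending to zero with $z$, such that $\|a+z-\eta w\|=1$. Applying $\pi$ gives $\|b+\lambda z-\lambda\eta w\|=1$. By the mean value theorem,

$$\rho_a(z)=\eta\,(1+o(1)),\qquad\rho_b(\lambda z)=\eta\,(\lambda c+o(1)).$$

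The positive quotient $\rho_b(\lambda z)/\rho_a(z)$ thus tends to $\lambda c\neq0$, as required. ∎

With these lemmas we can prove the two theorems.

*Proof of Theorem 3.3.* Choose a non-Euclidean finite-dimensional subspace $X$ with $\dim X\ge2n$ which contains the entries of $F$ and $G$. We work in $X$. For $Z\subset X$ the map $M_Z$ on $X$ is the restriction of that on $\mathcal B$.

***Part 1:*** *(Reaching a tuple approximately)*

Write $U\rightsquigarrow V$ if $V$ is a limit of images of $U$ under finite compositions of maps $M_Z$. By continuity this relation is transitive. By homogeneity it is unaffected by multiplying the $t$-th entries of both tuples by the same positive number. Proposition 2.4 and Lemma 3.6 therefore give $U\rightsquigarrow V$ whenever $U,V$ are untied and $\|u_t\|=\|v_t\|$ for all $t$.

To lower one norm, fix a dually independent $U\in S^n$ and an index $t$. Choose nonzero $z,w\in\bigcap_{r\ne t}\ker u_r^*$ with $u_t^*(z)=0\ne u_t^*(w)$. The map $M_{\mathbb R(z+\tau w)}$ fixes all entries but $u_t$. It moves $u_t$ continuously in $\tau$ and strictly lowers its norm for $\tau\ne0$. For small $\tau$ the tuple stays untied.

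Together with the previous paragraph this gives a $\delta>0$ such that the $t$-th norm of any untied tuple can be multiplied by any factor in $[1-\delta,1]$. Iterating, $G\rightsquigarrow V$ for every untied $V$ with $\|v_t\|\le\|g_t\|$ for all $t$.

***Part 2:*** *(Reaching $F$ exactly)*

For a tuple $U$ write $Z(U)=\bigcap_t\ker u_t^*$. Since $\dim Z(F)\ge n$, we can successively choose small nonzero $c_1,\dots,c_n\in Z(F)$ with

$$(f_r+c_r)^*(c_s)=0\quad(r<s),\qquad\|f_s+c_s\|<\|g_s\|.$$

By (2) the triangular matrix $\big((f_r+c_r)^*(c_s)\big)$ has positive diagonal. Put $U_0=(f_t+c_t)_t$ and $Z_0=\operatorname{span}\{c_1,\dots,c_n\}$. For $U$ near $U_0$ we have $X=Z_0\oplus Z(U)$, and the corresponding projection $P_U$ onto $Z_0$ depends continuously on $U$.

Fix a linear projection $R$ onto $Z(F)$, and for a tuple $V$ put $\bar V=F+R(V-F)$. As $V\to U_0$ we have $\bar V\to U_0$ and $V-\bar V\to0$. So for all $V$ in a neighbourhood $\mathcal U$ of $U_0$, the continuous map

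$$A\mapsto P_{\bar V+A}(V-\bar V)$$

sends a fixed small closed ball of $Z_0^n$ into itself. By Brouwer's theorem it has a fixed point $A$. The tuple $U=\bar V+A$ satisfies $V-U\in Z(U)^n$ and $U-F\in Z(F)^n$. Hence

$$F=M_{Z(F)}M_{Z(U)}V.$$

The neighbourhood $\mathcal U$ has an untied interior point with norms below those of $G$. By Part 1 it contains an image of $G$ under a finite composition of maps $M_Z$. Two further maps take this image to $F$. ∎

*Proof of Theorem 3.2.*

***Part 1:*** *(Arbitrary regularisers)*

We may assume $G\neq0$. Keep one index from each proportionality class of nonzero entries of $G$. Theorem 3.3 gives a composition of maps $M_Z$ which sends $g_t$ to $f_t$ for these indices. It is homogeneous and $F\preceq G$, so it sends $G$ to $F$. Lemma 3.4 gives $\Omega(F)\le\Omega(G)$.

***Part 2:*** *(Lower semicontinuous regularisers)*

If $\Omega$ is admissible and $F\preceq G$, then $\Omega(\theta F)\le\Omega(G)$ for $0<\theta<1$ by Part 1. Let $\theta\to1$. The converse follows from Lemma 3.4, because $M_ZG\preceq G$.

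***Part 3:*** *(Continuous regularisers)*

Every $G$ is a limit of untied tuples with strictly larger norms. By Part 1 and continuity, an admissible $\Omega$ satisfies $\Omega(F)\le\Omega(G)$ whenever $\|f_t\|\le\|g_t\|$ for all $t$. This is the stated form. The converse follows from Lemma 3.4. ∎

**Remark 3.7.** Without any regularity one obtains an analogue of the almost radial form in [11]. For admissible $\Omega$ and $r\in(0,\infty)^n$ put $h(r)=\sup\{\Omega(F):\|f_t\|<r_t\ \forall t\}$. If $G$ is untied with norms $r$, then $h(r)\le\Omega(G)\le h(r')$ whenever $r'_t>r_t$ for all $t$. So $\Omega(G)=h(r)$ at every point of continuity of the monotone function $h$.

## 4 When the space determines the solution

For one task, the minimal norm interpolant solves the problem for every admissible regulariser [11], whether or not the space is a Hilbert space. For several tasks this property separates the two cases.

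**Theorem 4.1.** *Let $n\ge2$ and $\dim\mathcal B\ge2n$. The following are equivalent.*

1. *$\mathcal B$ is not a Hilbert space.*
2. *For every continuous admissible $\Omega$ and all feasible data, problem (4) is solved by taking for each task the minimal norm interpolant of its own data.*

*Proof.* The separate interpolants minimise all $n$ norms simultaneously, so 1 implies 2 by Theorem 3.2.

If $\mathcal B$ is a Hilbert space, every $M_Z$ is a linear contraction, so (1) is admissible by Lemma 3.4. Take unit vectors with $[x_1,x_2]=0$ and the constraints

$$[f_1,x_1]=1,\qquad[f_t,x_2]=0\quad(t\ge2). \tag{9}$$

The separate interpolants $(x_1,0,\dots,0)$ give the value $2$, whereas the feasible tuple $(x_1,x_1/2,0,\dots,0)$ gives $3/2$. ∎

The next two examples show that neither continuity nor a restriction on the dimension can be dropped.

**Example 4.2** (Exact sharing survives). Let $\Omega(F)=\sum_t\|f_t\|^2+2\cdot\mathbf 1_{\{f_1\ne f_2\}}$. This function is lower semicontinuous, and it is admissible on every uniform space by Lemma 3.4. For the data (9) the separate interpolants give the value $3$, while $(x_1,x_1,0,\dots,0)$ gives $2$.

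**Example 4.3** (Dimension two). If $\dim\mathcal B=2$ and $Z=\ker e^*$ with $\|e\|=1$, then $M_Zf=e^*(f)e$. So every $M_Z$ is a linear contraction, and (1) is admissible for every uniform norm. Our bound $2n$ is the one used for Hilbert spaces in [2]. We do not decide the dimensions from $3$ to $2n-1$.

In an infinite-dimensional space $L^p$ with $1<p<\infty$ and $p\ne2$, for instance, an admissible lower semicontinuous regulariser can reward two tasks for being equal, but not for being close without being proportional. To couple the tasks continuously one must give up the representation (5), for example by building the coupling into the space as in [15], or else work in a Hilbert space.

## A Appendix

*Proof of Proposition 2.4.* If $f^*(z')=0$, all the maps fix $f$. Assume otherwise, and let $E=\operatorname{span}\{z,z'\}$. Put $f_0=f$ and $f_j=M_{\mathbb Rz_j}f_{j-1}=f_{j-1}+s_jz_j$. Then $f_j\in K(f,E)$ and $f_j^*(z_j)=0$.

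The map $(v,x)\mapsto M_{\mathbb Rv}x$ is uniformly continuous for $v$ in the segment from $z$ to $z'$ and $\|x\|\le1$. Since $M_{\mathbb Rz_{j-1}}$ fixes $f_{j-1}$, it follows that $\max_j|s_j|\to0$ as $k\to\infty$. By convexity,

$$\tfrac12\|f_{j-1}\|^2-\tfrac12\|f_j\|^2\le|s_j|\,|f_{j-1}^*(z_j-z_{j-1})|\le\frac{|s_j|\,\|z'-z\|}{k}.$$

Summing shows that the $f_j$ approach the curve $\partial K(f,E)$ uniformly in $j$.

On this curve $x^*|_E\ne0$. As $f_j^*(z_j)=0$, the numbers $f_j^*(z'-z)$ are bounded away from zero for large $k$. Their consecutive differences tend to zero uniformly, so they all have the same sign. The first is $f^*(z')$ and the last is $-f_k^*(z)$. Hence every limit point of the endpoints $f_k$ satisfies (3). ∎

*Proof of Proposition 2.5.* We use two facts about finite convex functions on a finite-dimensional space.

- They have a second order Taylor expansion almost everywhere (Alexandrov's theorem; see [6]).
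- If differentiable convex functions converge on a dense set to a differentiable convex function, then they and their gradients converge locally uniformly [9, Theorems 10.8 and 25.7].

***Part 1:*** *(Second order terms are proportional)*

Put $J_a(z)=\lim_{t\to0}\rho_a(tz)/t^2$ where the limit exists. Call $a\in S$ *regular* if $J_a$ exists and is a quadratic form on $\ker a^*$. Regular points are dense, by Alexandrov's theorem and homogeneity.

If $a$ is regular and $b\ne\pm a$, the hypothesis gives $J_b=\kappa\lambda^{-2}J_a$ on each plane in $\ker a^*\cap\ker b^*$. Any two vectors of this subspace lie in such a plane, so

$$J_b=c\,J_a\quad\text{on }\ker a^*\cap\ker b^*\text{, for a single }c>0. \tag{10}$$

Let $b_0\in S$ maximise an auxiliary Euclidean norm $|\cdot|$, scaled so that $|b_0|=1$. Then $\rho_{b_0}(z)\ge\sqrt{1+|z|^2}-1$. Together with (10) this shows that, for regular $a$, the form $J_a$ is positive definite on $\ker a^*\cap\ker b_0^*$. So its null space has dimension at most one.

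***Part 2:*** *(They all come from one quadratic form)*

Choose regular $a_1,a_2,a_3$ with independent dual elements. Rescale the forms $J_{a_i}$ to agree at a vector of $\bigcap_i\ker a_i^*$ where they are nonzero. By (10) they then agree on the pairwise intersections of their domains. By (E1) they are restrictions of one quadratic form $Q$ on $X$.

Call $a$ *good* if it is regular and $a^*\notin\operatorname{span}\{a_1^*,a_2^*,a_3^*\}$. Good points are dense. For such $a$, by (10), $J_a$ is a positive multiple of $Q$ on each of the three hyperplanes $\ker a^*\cap\ker a_i^*$ of $\ker a^*$. Their intersection has dimension at least two, so $Q$ does not vanish identically on it, and the three factors agree. By (E1), $J_a$ is a positive multiple of $Q$ on $\ker a^*$. It follows that $Q\ge0$ on $X$, with a null space of dimension at most two.

Now let $b\in S$ be arbitrary. By (10), $J_b$ is a positive multiple of $Q$ on $\ker a^*\cap\ker b^*$ for every good $a\ne\pm b$. Two of these subspaces meet in dimension at least three, so the factor $c_b$ does not depend on $a$. Their union is dense in $\ker b^*$. Applying the convergence theorem to the convex functions $z\mapsto\rho_b(tz)/t^2$ gives

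$$\nabla\rho_b(z)=c_b\nabla\big(Q|_{\ker b^*}\big)(z)+o(\|z\|). \tag{11}$$

***Part 3:*** *(The norm is Euclidean)*

Let $X'$ be a three-dimensional subspace on which $Q$ is positive definite, and use $Q$ as a Euclidean structure on it. By (11), the unit normal $\nu$ of the $C^1$ surface $S\cap X'$ is differentiable at every point, and its derivative is a multiple of the identity on the tangent plane.

Along a section parallel to a plane $E\subset X'$, the derivative of $\nu$ therefore lies in $E$ everywhere. Hence $\nu(x)-\nu(x')\in E$ whenever $x-x'\in E$. By (E2), $\nu$ is a homothety, so $S\cap X'$ is a round sphere. By symmetry its centre is the origin.

Pairs of vectors lying in such a subspace $X'$ are dense in $X\times X$. The parallelogram law thus holds on all of $X$. ∎
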